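\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Agnostic Learning of Deep Networks Using Gradient Descent:\\ The Exponent is $3/5$ for ReLU and $1$ for Analytic Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

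\begin{document}
\maketitle

\begin{abstract}
We analyze gradient descent on the squared loss for networks of any fixed depth and width, with biases, when the labels are arbitrary. Let $\OPT$ be the loss of a teacher network. For ReLU networks under Gaussian marginals, we show that once the loss is below a threshold that depends on neither the dimension nor the labels, plain gradient descent reaches error $\OPT^{3/5}+\eps$ in $\mathrm{poly}(1/\eps)$ iterations. The exponent $3/5$ is optimal when weights may be shared or frozen. Even with two hidden layers and independent trainable weights, no exponent above $2/3$ is attainable while the weights stay bounded. Thus the $O(\OPT)$ guarantee known for a single ReLU does not survive depth. For analytic activations such as GELU, SiLU and $\tanh$, the error is instead $(1+o(1))\OPT+\eps$ at every depth and for every isotropic log-concave marginal. The results need no non-degeneracy assumption and allow overparameterization. They turn stable guarantees for the realizable setting into agnostic guarantees from the same initialization.
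\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are trained by gradient descent on data that no network of the chosen size fits exactly. Most analyses of gradient descent in the teacher--student model assume the opposite, namely that the conditional mean of the label is computed by a network. In this work we ask how much is lost when that assumption is dropped, for networks with \emph{many neurons and many layers}.

Let $D$ be a distribution over $(\tx,y)\in\R^d\times\R$, write $x=(\tx,1)$, and let $f_\theta$ be a network with parameters $\theta$. Its loss is
\[
L(\theta)=\tfrac12\,\E\big[(f_\theta(x)-y)^2\big].
\]
We compete with a \emph{teacher} $\theta^*$, usually the best network in some hypothesis set, and write $\OPT\coloneqq L(\theta^*)$. Nothing is assumed about the labels except $\E y^2<\infty$. The algorithm is $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$, where $\nabla L$ is computed by backpropagation.

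For a single ReLU without bias, Frei, Cao and Gu~\cite{FCG20} proved that this algorithm achieves error $O(\sqrt{\OPT})$. Awasthi, Tang and Vijayaraghavan~\cite{ATV23} obtained $O(\OPT)+\eps$ for a single ReLU with moderate bias, with a constant independent of $d$. Their argument has two parts. Initialization brings the loss below a dimension-free threshold, and from there the label noise cannot stop gradient descent before the loss is $O(\OPT)$. They name the extension to multiple neurons and higher depth as the major open direction.

The first part has no general extension, because gradient descent can fail on two-layer networks even when $\OPT=0$~\cite{SS18}. That obstacle belongs to the realizable problem. The second part is the one that concerns agnostic learning, and it is the part we study for general networks. The single-neuron proof uses the inequality $\iprod{\nabla F(\theta),\theta-\theta^*}\ge\gamma|\theta-\theta^*|^2$ for the noise-free loss $F$. This fails as soon as a network has one redundant neuron. In deep networks the global minimizers of $F$ form a singular set, and with ReLU activations the gradient can be discontinuous on that set.

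\subsection{Our Results}

A ReLU architecture is any feedforward graph of ReLU neurons with biases. Skip connections, shared weights and frozen weights are allowed (Section~\ref{sec:prelims}). The teacher is any setting of the parameters, so it may be a much smaller network. All constants depend on the teacher only up to a rotation of $\R^d$, and never on $d$ or on the labels.

\begin{theorem}\label{thm:relu}
Fix a ReLU architecture, a teacher $\theta^*$ and a radius $R\ge|\theta^*|$. There are constants $\delta,C>0$ such that the following holds whenever $\tx\sim\mathcal N(0,I_d)$. If $|\theta_0|\le R$ and $L(\theta_0)\le\delta$, then for every $\eps\in(0,\frac12)$ and every learning rate $\eta\le\eps^C$, one of the first $O(1/(\eta\eps))$ iterates of gradient descent satisfies
\[
L(\theta_t)\le\OPT^{3/5}+\eps .
\]
\end{theorem}

The algorithm uses no projection, regularization or injected noise. The exponent cannot be improved.

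\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\tx$ be a standard Gaussian.
\begin{enumerate}
\item[(a)] For every $\beta>3/5$ there are a ReLU architecture with one trainable parameter, a teacher $\theta^*=0$ and a constant $c>0$ with the following property. For every $\theta_0\in(0,c]$ and $\eta\le1$, gradient descent converges to the teacher when the labels are noise-free. Yet there are labels with arbitrarily small $\OPT>0$ for which every iterate has loss at least $\OPT^\beta$.
\item[(b)] For every $\beta>2/3$ there are an architecture with two hidden layers and skip connections, all of whose weights are trainable and unshared, and a teacher with the following property. For every large enough $R$ and every $\delta>0$ there are labels with $0<\OPT\le\delta$, and a nonempty open set of points $\theta_0$ with $|\theta_0|\le R/2$ and $L(\theta_0)\le\delta$, from which gradient descent is trapped. That is, for every $T$ and all small enough $\eta$, the first $T/\eta$ iterates have loss at least $\OPT^\beta$ for as long as they stay in the ball of radius $R$.
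\end{enumerate}
\end{theorem}

So $3/5$ is the exact exponent for ReLU architectures. Part (b) shows that the failure of $O(\OPT)$ does not come from weight sharing. Its network has only one neuron in the second hidden layer.

\subsection{Guarantees Beyond ReLU and Gaussian Marginals}

The lower bounds use the kink of the ReLU, and they disappear when the kink is rounded off. An \emph{analytic architecture} is a model
\[
f_\theta(x)=\Phi(\omega,W\tx),\qquad \theta=(\omega,W)\in\R^{q}\times\R^{N\times d},
\]
where $\Phi(\omega,z)$ is real analytic, and $\Phi$ and each of its partial derivatives grow at most polynomially in $z$, uniformly for bounded $\omega$. These conditions are preserved under composition. They hold for networks of any depth built from GELU, SiLU, softplus, sigmoid, $\tanh$, products of neurons, softmax, and normalization layers with a positive stabilizing constant.

\begin{theorem}[Analytic activations]\label{thm:analytic}
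Fix an analytic architecture, a teacher $\theta^*$ and $R\ge|\theta^*|$. There are constants $\alpha,\delta,C>0$ such that the following holds for every $d$ and every isotropic log-concave marginal. If $|\theta_0|\le R$ and $L(\theta_0)\le\delta$, then for every $\eps\in(0,\frac12)$ and $\eta\le1/C$, one of the first $C/(\eta\eps)$ iterates of gradient descent satisfies
\[
L(\theta_t)\le\OPT+\OPT^{1+\alpha}+\eps .
\]
\end{theorem}

The hypothesis $L(\theta_0)\le\delta$ asks only for a fixed accuracy. It can be replaced by the hypothesis that gradient descent reaches this accuracy on \emph{noise-free} labels while tolerating small errors in the gradient (Corollary~\ref{cor:transfer}). For analytic architectures this tolerance is automatic. In particular, if noise-free gradient flow from $\theta_0$ reaches loss $\delta/8$ in bounded time and with bounded weights, then gradient descent from $\theta_0$ achieves $O(\OPT)+\eps$ for all labels, with a dimension-free constant that tends to $1$ as $\OPT\to0$.

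Both upper bounds hold with polynomially many samples (Section~\ref{sec:samples}). Their constants are uniform over any compact hypothesis set that avoids a closed set of measure zero (Appendix~\ref{app:uniform}). The constants come from finiteness theorems in real geometry, and we give no estimate of how they depend on the size of the network.

\section{Related Work}\label{sec:related}

Besides \cite{FCG20,ATV23}, gradient descent for a single neuron is analyzed in \cite{VYS21} with bias and realizable labels, and in \cite{DKTZ22} with adversarial labels. Guo and Vijayaraghavan~\cite{GV25} handle arbitrary bias by a different algorithm, and show that correlational queries cannot give $O(\OPT)$ uniformly in the bias. Agnostic guarantees for larger models, such as positive two-layer networks~\cite{Zhe26} and discrete-valued multi-index models~\cite{DKM26}, come from specially designed algorithms. These need no initialization hypothesis, but they do not describe what gradient descent does. In \cite{FCG21}, a two-layer network trained by SGD is compared with the best halfspace.

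Local convergence to a two-layer teacher is known for exact parameterization~\cite{ZSJ17}. For overparameterized students it was proved by Zhou, Ge and Jin~\cite{ZGJ21} with positive output weights, and by Zhou and Ge~\cite{ZG24} with weight decay. The form of our theorems, a loss threshold below which gradient descent succeeds, is the form used in \cite{ZGJ21}. These works have explicit thresholds, and they treat one hidden layer and noise-free labels.

Our tools come from the theory of \L{}ojasiewicz inequalities. Lemma~\ref{lem:direction} follows Kurdyka's method of selecting a curve of worst points~\cite{Kur98}, with directions restricted as in \cite{BDLS07}. The bound on the length of a trajectory is standard~\cite{AMA05}. Jentzen and Riekert~\cite{JR21} apply such inequalities to deep ReLU networks with piecewise polynomial data. Subgradient methods and backpropagation on definable functions are studied asymptotically in \cite{DDKL20,BP21}, and quantitatively through stratifications in \cite{LS25,CS26}. Our Lemma~\ref{lem:linear} is a quantitative form of semismoothness~\cite{BDL09}. This literature assumes that the objective is definable, which is false for arbitrary labels, and it does not compare the loss reached with $\OPT$. The factorization in Appendix~\ref{app:analytic} is the one Watanabe uses to study Bayesian inference in singular models~\cite{Wat09}. The inequality we derive from it resembles the tangential cone condition, which is imposed as an assumption in nonlinear inverse problems~\cite{HNS95}.

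\section{Preliminaries}\label{sec:prelims}

We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the norm of $L^2(D)$. Both inner products are written $\iprod{\cdot,\cdot}$. The letters $c,C$ denote positive constants that depend only on the architecture, the teacher and $R$.

A ReLU architecture has $N$ neurons with preactivations
\[
z_j=w_j^\top x+\sum_{l<j}a_{jl}\,\sigma(z_l),\qquad w_j=(\tw_j,b_j)\in\R^{d+1},\qquad \sigma(z)=\max(z,0),
\]
and output $f_\theta(x)=z_N$. Each vector $\tw_j$ and each scalar $b_j$ or $a_{jl}$ is either trainable or frozen. An absent edge is a weight frozen at $0$. Several vectors, or several scalars, may share one trainable parameter. The vector $\theta$ lists the trainable parameters.

The \emph{residual}, the \emph{noise} and the \emph{realizable loss} are
\[
r_\theta=f_\theta-f_{\theta^*},\qquad \xi=y-f_{\theta^*},\qquad F(\theta)=\tfrac12\norm{r_\theta}^2 .
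\]
Thus $L(\theta)=\frac12\norm{r_\theta-\xi}^2$ and $\OPT=\frac12\norm{\xi}^2$.

\paragraph{Gradient of the Loss.}
For a pattern $s\in\{0,1\}^N$ define polynomial maps
\[
A_{j,s}(\theta)=w_j+\sum_{l<j}a_{jl}\,s_l\,A_{l,s}(\theta)\in\R^{d+1}.
\]
There are $M=N2^N$ of them, and we also list them as $A_1,\dots,A_M$. The true pattern $s=s(\theta,x)$ has $s_j=\one[z_j\ge0]$, and for this pattern $z_j=A_{j,s}(\theta)^\top x$. Backpropagation uses the linear map $J_\theta$ and the vector $\nabla L(\theta)$ given by
\[
(J_\theta u)(x)=\big(DA_{N,s(\theta,x)}(\theta)\,u\big)^\top x,\qquad
\iprod{\nabla L(\theta),u}=\iprod{J_\theta u,\,r_\theta-\xi}.
\]
We use this as the definition of $\nabla L$ even where $L$ is not differentiable, and define $\nabla F$ by setting $\xi=0$. On the ball $|\theta|\le R+2$, the maps $A_i$ and their first two derivatives are bounded independently of $d$. Summing over patterns gives the first of the bounds
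\begin{equation}\label{eq:lip}
\norm{J_\theta u}\le C|u|,\qquad \norm{f_\theta-f_{\theta'}}\le C|\theta-\theta'|,
\end{equation}
and integrating it along a segment gives the second.

\paragraph{Gradient Descent.}
To cover finite samples, we allow $\theta_{t+1}=\theta_t-\eta g_t$ with a small \emph{gradient error} $|g_t-\nabla L(\theta_t)|$.

\paragraph{Simplification.}
In Theorems~\ref{thm:relu} and~\ref{thm:analytic} we may assume $\OPT\le\delta\le1$, since otherwise $\theta_0$ already satisfies the conclusion. We may assume $d\ge2N$ by appending independent Gaussian coordinates, along which the gradient vanishes. After a rotation, the input vectors of the teacher lie in $\R^N\times\{0\}$, so the teacher is described without reference to $d$. For any one $\theta$, a further rotation fixing $\R^N$ moves its input vectors into $\R^{2N}\times\{0\}$. Hence it suffices to prove Lemmas~\ref{lem:direction}, \ref{lem:snap}(i) and~\ref{lem:analytic}, which construct a vector from a single $\theta$, for $d=2N$. The trajectory itself is not confined to any subspace.

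\paragraph{Definable functions.}
We use the following theorem of Speissegger.

\begin{fact}[\cite{Spe99}]\label{fact:pfaff}
There is an o-minimal expansion of the real field in which $\exp$ is definable, and in which every $C^2$ function on a connected open definable set is definable whenever its gradient is.
\end{fact}

``Definable'' refers to this structure. Semialgebraic sets are definable, and so is anything obtained from definable objects by first-order formulas, such as limits, derivatives and suprema. We need three standard properties~\cite{vdD98}.
\begin{itemize}
\item \emph{Monotonicity.} A definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover all but finitely many points of its domain. In a definable family the number of intervals is uniformly bounded.
\item \emph{Choice.} From a definable family of nonempty sets one can select a point definably.
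\item \emph{Generic continuity.} A definable function on a ball is continuous outside a closed set of measure zero.
\end{itemize}

\section{Analysis of Gradient Descent (Proof of Theorem~\ref{thm:relu})}\label{sec:main}

\paragraph{Theorem~\ref{thm:relu}} (Formal version)
\textit{There are $\delta,C>0$ such that the following holds for Gaussian marginals. Let $|\theta_0|\le R$, $L(\theta_0)\le\delta$ and $\eps\in(0,\frac12)$. If $\eta$ and all gradient errors are at most $\eps^C$, then $L(\theta_t)\le\OPT^{3/5}+\eps$ for some $t\le129/(\eta\eps)$, and the iterates up to that time stay within distance $1$ of $\theta_0$.}

\paragraph{Challenges in arguing progress.}
Let $\rho=\norm{r_\theta}$, and suppose that a bounded direction $u$ satisfies $\iprod{J_\theta u,r_\theta}=\rho^2$. Then
\begin{equation}\label{eq:signal}
\iprod{\nabla L(\theta),u}\ \ge\ \rho^2-\norm{J_\theta u}\,\norm{\xi}.
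\end{equation}
With only $\norm{J_\theta u}=O(1)$, progress is guaranteed until $\rho^2\approx\sqrt{\OPT}$. To do better we need a direction that reduces the residual while changing the function very little. The worst case turns out to be a narrow tent that must slide in order to shrink. A tent of width $h$ has norm about $h^{3/2}$, and its derivative under sliding has norm about $h^{1/2}$. This suggests $\norm{J_\theta u}\approx\rho^{1/3}$, which gives $\rho^2\approx\OPT^{3/5}$ in \eqref{eq:signal}.

The second challenge is that $\nabla L$ can jump where some $A_i$ vanishes. A single step may increase the loss however small $\eta$ is. We therefore prove descent over blocks of steps.

\subsection{A direction that is insensitive to noise}

\begin{lemma}[Definability]\label{lem:definable}
For $d=2N$, the functions $\norm{r_\theta}^2$, $\iprod{J_\theta u,r_\theta}$ and $\norm{J_\theta u}^2$ are definable in $(\theta,\theta^*,u)$.
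\end{lemma}

\begin{proof}
For positive definite $\Sigma\in\R^{n\times n}$ and $b\in\R^n$, let $\Psi_n(\Sigma,b)=\Pr[Z\le b]$, where $Z\sim\mathcal N(0,\Sigma)$. This is a smooth function on an open convex set. We show by induction that it is definable, starting from $\Psi_0=1$. The derivative $\partial\Psi_n/\partial b_i$ is the density of $Z_i$ at $b_i$ times a conditional probability. That probability is $\Psi_{n-1}$ evaluated at rational functions of $(\Sigma,b)$, so the derivative is definable. By Plackett's identity~\cite{Pla54}, $\partial\Psi_n/\partial\Sigma_{ij}=\partial^2\Psi_n/\partial b_i\partial b_j$ for $i<j$, with an extra factor $\frac12$ for $i=j$. So the whole gradient is definable, and Fact~\ref{fact:pfaff} applies.

Let $P$ be a polyhedron given by inequalities $B\tx\le b$, some of which may be strict. Its Gaussian measure is $\lim_{\tau\downarrow0}\Psi_n(BB^\top+\tau^4I,\,b\pm\tau)$, with the minus sign in the strict coordinates. This is definable in $(B,b)$. Since $\Pr[\tx+\lambda\in P]=\E[\one_P(\tx)e^{\lambda^\top\tx-|\lambda|^2/2}]$, differentiating at $\lambda=0$ shows that the first and second moments over $P$ are definable. Each function in the statement is a sum, over the patterns of the student and the teacher, of such moments with polynomial coefficients.
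\end{proof}

We use only directions that keep vanishing preactivations at zero to first order:
\[
\mathcal T(\theta)=\{u:\ DA_i(\theta)\,u=0\ \text{ for every $i$ with }A_i(\theta)=0\}.
\]

\begin{lemma}[Improvement from the first order term]\label{lem:direction}
There are $\rho_0>0$ and a nondecreasing function $\psi:(0,\rho_0]\to(0,1]$ with $\int_0^{\rho_0}\psi(\rho)\,\frac{d\rho}{\rho}\le\frac1{100}$ such that the following holds. If $|\theta|\le R+1$ and $\rho=\norm{r_\theta}\in(0,\rho_0]$, then some $u$ with $|u|\le\psi(\rho)$ satisfies
\begin{equation}\label{eq:admissible}
u\in\mathcal T(\theta),\qquad \iprod{J_\theta u,r_\theta}=\rho^2,\qquad \norm{J_\theta u}\le\tfrac1{10}\,\rho^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=2N$. If $r_\theta=0$ on the whole ball there is nothing to prove. Otherwise $\norm{r_\theta}$ takes every small positive value. Let $m(\theta)$ be the minimum of $1$ and the infimum of $|u|$ over all $u$ satisfying \eqref{eq:admissible}. By Lemma~\ref{lem:definable} and definable choice, there is a definable curve $\theta(\rho)$ in the ball such that
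\begin{equation}\label{eq:worst}
\norm{r_{\theta(\rho)}}=\rho,\qquad m(\theta(\rho))\ \ge\ \tfrac12\sup\{m(\theta):|\theta|\le R+1,\ \norm{r_\theta}=\rho\}.
\end{equation}
For small $\rho$ the curve is $C^1$, its coordinates are monotone, and the set $\{i:A_i(\theta(\rho))=0\}$ is constant. Put $u(\rho)=\rho\,\theta'(\rho)$ and $\psi(\rho)=3|u(\rho)|_1$. By monotonicity of the coordinates,
\begin{equation}\label{eq:length}
\int_0^{\rho}\psi(v)\,\frac{dv}{v}=3\,|\theta(\rho)-\theta(0^+)|_1\longrightarrow0\qquad(\rho\to0).
\end{equation}
The function $\psi$ is monotone near $0$, so \eqref{eq:length} forces it to be nondecreasing there with $\psi(0^+)=0$. We claim that $u(\rho)$ satisfies \eqref{eq:admissible} at $\theta(\rho)$ for all small $\rho$.

The first condition holds because the set of vanishing $A_i$ is constant. For the second, note that for fixed $x$ the pattern $s(\theta(\rho),x)$ changes finitely often. Hence $\frac{d}{d\rho}f_{\theta(\rho)}(x)=(J_{\theta(\rho)}\theta'(\rho))(x)$ for all but finitely many $\rho$. By Fubini's theorem, differentiating $\frac12\norm{r_{\theta(\rho)}}^2=\frac12\rho^2$ gives $\iprod{J_{\theta(\rho)}u(\rho),r_{\theta(\rho)}}=\rho^2$ for almost every small $\rho$. Both sides are definable, so this holds for all small $\rho$.

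The third condition follows from an interpolation inequality along the curve. Fix $\rho$ and $x$, and let $g(\lambda)=r_{\theta(\lambda\rho)}(x)$ for $\lambda\in[1,2]$. The function $g$ is Lipschitz, with
\[
g'(\lambda)=\lambda^{-1}\big(J_{\theta(\lambda\rho)}u(\lambda\rho)\big)(x),\qquad |g'|\le C\psi(2\rho)|x| .
\]
It belongs to a definable family indexed by $(\rho,x)$, so it has a bounded number of monotone pieces. Therefore $\int_1^2|g'|\le C\sup|g|$. Write $a^2=\int_1^2g^2$ and $b^2=\int_1^2(g')^2$. With $V=C\psi(2\rho)|x|$ we get
\[
b^2\le\sup|g'|\int_1^2|g'|\le V\sup|g|,\qquad \sup g^2\le a^2+2ab .
\]
So either $b\le a$ or $b^3\le3V^2a$, and in both cases $b^2\le a^2+(3V^2a)^{2/3}$. Now take the expectation over $x$. Since $\E a^2\le4\rho^2$, H\"older's inequality gives
\[
\E b^2\ \le\ 4\rho^2+(3\,\E V^2)^{2/3}(4\rho^2)^{1/3}=o(\rho^{2/3}).
\]
Hence every interval $[\rho,2\rho]$ contains a point $v$ at which $\norm{J_{\theta(v)}u(v)}/v^{1/3}=o(1)$. This ratio is a definable function of $v$, so it is monotone near $0$ and tends to $0$. This proves the claim.

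By the claim and \eqref{eq:worst}, every $\theta$ with $\norm{r_\theta}=\rho$ has $m(\theta)\le2|u(\rho)|<\psi(\rho)\le1$ when $\rho$ is small. The strict inequality holds because $u(\rho)\ne0$. It remains to choose $\rho_0$ small enough.
\end{proof}

\subsection{Descent for backpropagation}

Call $\theta'$ \emph{$(h,\kappa)$-clean} if for every $i$ either $|A_i(\theta')|\le\kappa h$ or $|A_i(\theta')|\ge h/\kappa$. The network at a clean point is predicted well by the linearization at \emph{every} nearby point.

\begin{lemma}[Linearization]\label{lem:linear}
Let $0<h\le\kappa\le1$ and $|\theta|,|\theta'|\le R+2$. If $\theta'$ is $(h,\kappa)$-clean and $|\theta-\theta'|\le3h$, then
\[
\norm{f_{\theta'}-f_\theta-J_\theta(\theta'-\theta)}\le C\kappa^{1/8}h .
\]
\end{lemma}

\begin{proof}
Let $s=s(\theta,x)$, $Z_j=A_{j,s}(\theta')^\top x$ and $e_j=\sigma(Z_j)-s_jZ_j$. Taylor's theorem for each of the maps $A_{N,s}$ gives $\norm{Z_N-f_\theta-J_\theta(\theta'-\theta)}\le Ch^2$. The true preactivations $z_j'$ at $\theta'$ satisfy
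\[
z_j'-Z_j=\sum_{l<j}a'_{jl}\big(\sigma(z'_l)-\sigma(Z_l)+e_l\big),
\]
so by induction $\norm{f_{\theta'}-Z_N}\le C\sum_j\norm{e_j}$.

We have $e_j=0$ unless $Z_j$ and $A_{j,s}(\theta)^\top x$ have different signs, and then $|e_j|\le|Z_j|$. Hence $|e_j|$ is at most a sum of $2^N$ terms
\[
|v^\top x|\;\one\big[|v^\top x|\le|\bar v^\top x|\big],\qquad v=A_i(\theta'),\quad \bar v=A_i(\theta')-A_i(\theta),\quad |\bar v|\le Ch .
\]
If $|v|\le\kappa h$, the term has norm at most $\kappa h$. Otherwise $|v|\ge h/\kappa$. For every nonzero $v=(\widetilde v,b)$ and $\tau>0$ we have $\Pr[|v^\top x|\le\tau|v|]\le C\tau$. Indeed, this is clear if $\widetilde v=0$. Otherwise the density of $v^\top x$ is at most $1/|\widetilde v|$ everywhere and at most $C/|b|$ on $[-|b|/2,|b|/2]$. Therefore
\[
\Pr\big[|v^\top x|\le|\bar v^\top x|\big]\le\Pr\big[|v^\top x|\le\sqrt\kappa\,|v|\big]+\Pr\big[|\bar v^\top x|\ge h/\sqrt\kappa\big]\le C\sqrt\kappa .
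\]
By the Cauchy--Schwarz inequality, the term has norm at most $(\E|\bar v^\top x|^4)^{1/4}(C\sqrt\kappa)^{1/4}\le C\kappa^{1/8}h$.
\end{proof}

Next we show that almost all of a Lipschitz path can be cut into windows whose endpoints are clean at the scale of the window. The windows are not too short, and this is what makes the learning rate polynomial.

\begin{lemma}[Windows]\label{lem:windows}
Let $\phi_1,\dots,\phi_M\ge0$ be $1$-Lipschitz functions on an interval of length $\Delta$, and let $0<\kappa\le\frac12$. There are non-overlapping subintervals, each of length at least $\kappa^{4M}\Delta$ and of total length at least $(1-2M\kappa)\Delta$, with the following property. If one of them has length $h$, then each $\phi_i$ is at most $\kappa h$ at both of its endpoints or at least $h/\kappa$ at both of its endpoints.
\end{lemma}

\begin{proof}
We use induction on $M$. For $M=0$ take the whole interval. For $M\ge1$, let $I$ be the convex hull of the closed set $\{\max_i\phi_i\le\kappa^2\Delta\}$, which may be empty. If $|I|\ge\kappa\Delta$, then $I$ has the required property and we keep it. Otherwise we discard it.

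What remains is at most two intervals, on which $\max_i\phi_i\ge\kappa^2\Delta$. Cut them into pieces of length $\Delta'=\kappa^4\Delta$, discarding a total length of at most $2\Delta'$. On each piece, some $\phi_i$ is everywhere at least $\kappa^2\Delta-\Delta'\ge\Delta'/\kappa$. This function satisfies the requirement for every subinterval of the piece, so we apply the induction hypothesis to the other $M-1$ functions. The discarded fraction is at most $\kappa+2\kappa^4+2(M-1)\kappa\le2M\kappa$.
\end{proof}

Let $\theta[\tau]$ be the piecewise linear path with $\theta[t\eta]=\theta_t$. Suppose the gradient errors are at most $1$. By \eqref{eq:lip} there is a constant $C_1\ge1$ such that the path and all the functions $|A_i(\theta[\tau])|$ are $C_1$-Lipschitz in $\tau$ while $|\theta[\tau]|\le R+2$.

\begin{lemma}[Decrease in $L$ over a block]\label{lem:descent}
Let $\kappa\le\frac12$, and let $\Delta\le\kappa/C_1$ be a multiple of $\eta$ with $\eta\le\kappa^{4M}\Delta$. Suppose the gradient errors are at most $\kappa$. If $\theta$ is an iterate with $|\theta|\le R+1$ and $\theta^+$ is the iterate $\Delta/\eta$ steps later, then
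\[
L(\theta^+)\le L(\theta)-\frac{|\theta^+-\theta|^2}{\Delta}+C\kappa^{1/8}\Delta .
\]
\end{lemma}

\begin{proof}
During the block the path stays within $\kappa$ of $\theta$. Apply Lemma~\ref{lem:windows} to the functions $|A_i(\theta[\tau])|$ of the variable $C_1\tau$. Let $[a,b]$ be a resulting window in the variable $\tau$, and put $h=C_1(b-a)\le\kappa$ and $v=\theta[b]-\theta[a]$. Both $\theta[a]$ and $\theta[b]$ are $(h,\kappa)$-clean.

For $\tau\in[a,b]$, let $\bar\theta=\theta_{\lfloor\tau/\eta\rfloor}$ be the iterate whose gradient is in use at time $\tau$. Since $\eta\le b-a$, it is within $2h$ of both endpoints. Applying Lemma~\ref{lem:linear} to each endpoint and subtracting gives $\norm{f_{\theta[b]}-f_{\theta[a]}-J_{\bar\theta}v}\le C\kappa^{1/8}h$. With \eqref{eq:lip}, this yields
\[
L(\theta[b])-L(\theta[a])=\big\langle f_{\theta[b]}-f_{\theta[a]},\ \tfrac12(f_{\theta[a]}+f_{\theta[b]})-y\big\rangle=\iprod{\nabla L(\bar\theta),v}+O(\kappa^{1/8}h).
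\]
The average of $\nabla L(\bar\theta)$ over $\tau\in[a,b]$ is within $\kappa$ of $-v/(b-a)$. Averaging therefore gives
\[
L(\theta[b])-L(\theta[a])+\frac{|v|^2}{b-a}\le C\kappa^{1/8}(b-a).
\]
On a gap $[a,b]$ between windows the left side is at most $C(b-a)$, and the gaps have total length at most $2M\kappa\Delta$. Sum over all windows and gaps. By the Cauchy--Schwarz inequality, $\sum|v|^2/(b-a)\ge|\theta^+-\theta|^2/\Delta$.
\end{proof}

To show that a block makes progress, we need one direction that works for all of its steps. We obtain it by applying Lemma~\ref{lem:direction} at a nearby point where the small $A_i$ vanish exactly.

\begin{lemma}[A common direction]\label{lem:snap}
There is a constant $p$ such that the following holds for all $\kappa\le c$ and $|\theta|\le R+1$.
\begin{enumerate}
\item[(i)] There are $h\in[\kappa^p,\kappa^2]$ and $\theta^\circ$ with $|\theta^\circ|\le R+1$ and $|\theta^\circ-\theta|\le h$, such that each $A_i(\theta^\circ)$ is zero or has norm at least $2h/\kappa$.
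\item[(ii)] If $|\theta'-\theta|\le\kappa^p$ and $u\in\mathcal T(\theta^\circ)$, then $|\iprod{\nabla L(\theta')-\nabla L(\theta^\circ),u}|\le C\kappa^{1/8}|u|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $d=2N$. For $S\subseteq\{1,\dots,M\}$, let $Z_S$ be the set of common zeros of $(A_i)_{i\in S}$ in the ball of radius $R+1$. The \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR98} gives $\gamma\in(0,1]$ such that, for all $S$, all small $v>0$ and all $\theta$ in that ball,
\[
\max_{i\in S}|A_i(\theta)|\le v\quad\Longrightarrow\quad \mathrm{dist}(\theta,Z_S)\le v^\gamma .
\]
If $Z_S$ is empty, the hypothesis fails for small $v$ by compactness.

Put $h_1=\kappa^2$ and $h_{n+1}=h_n^{3/\gamma}$. For some $n\le M+1$, the interval $(3h_{n+1}/\kappa,\,3h_n/\kappa]$ contains none of the numbers $|A_i(\theta)|$. Let $h=h_n$, and let $S$ index the numbers below this interval. Since $3h_{n+1}/\kappa\le h^{1/\gamma}$, some $\theta^\circ\in Z_S$ is within $h$ of $\theta$. For $i\notin S$ we have $|A_i(\theta^\circ)|\ge3h/\kappa-Ch\ge2h/\kappa$. We can take $p=2(3/\gamma)^M$.

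(ii) Let $|u|=1$. The point $\theta^\circ$ is $(h,\kappa)$-clean. So is $\theta^\circ+hu$: if $A_i(\theta^\circ)=0$ then $|A_i(\theta^\circ+hu)|\le Ch^2\le\kappa h$, and otherwise $|A_i(\theta^\circ+hu)|\ge2h/\kappa-Ch\ge h/\kappa$. Both points are within $3h$ of $\theta'$ and of $\theta^\circ$. By Lemma~\ref{lem:linear}, both $hJ_{\theta'}u$ and $hJ_{\theta^\circ}u$ are within $C\kappa^{1/8}h$ of $f_{\theta^\circ+hu}-f_{\theta^\circ}$. So $\norm{J_{\theta'}u-J_{\theta^\circ}u}\le C\kappa^{1/8}$, and the claim follows from \eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}

Choose $\delta$ so that $\sqrt{2\delta}\le\min(\frac18,\frac{\rho_0}{4})$, and let $\kappa=c\,\eps^{16}$ for a small constant $c$. Let $\Delta$ be a multiple of $\eta$ between $\kappa^p/(2C_1)$ and $\kappa^p/C_1$. If the exponent $C$ in the theorem is large enough, such a $\Delta$ exists and the hypotheses of Lemma~\ref{lem:descent} hold. Divide the iterations into blocks of $\Delta/\eta$ steps. As in \cite{ATV23}, we maintain one invariant on distance and one on loss. At the start of each block,
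\[
\text{(A)}\quad|\theta-\theta_0|\le\tfrac12,\qquad\qquad\text{(B)}\quad L(\theta)\le\delta .
\]
Consider a block from $\theta$ to $\theta^+$, and suppose that $L(\theta)>\OPT^{3/5}+\eps$. Write $\ell=\sqrt{2L(\theta)}$, $\ell^+=\sqrt{2L(\theta^+)}$ and $\Lambda=|\theta^+-\theta|$.

\paragraph{Lower bounding $\Lambda$.}
Our supposition gives $\norm{\xi}\le\ell^{5/3}\le\ell/4$ and $\ell^2\ge2\eps$. Take $\theta^\circ$ from Lemma~\ref{lem:snap}. Since $\norm{f_{\theta^\circ}-f_\theta}\le C\kappa^2\le\ell/4$, the number $\rho=\norm{r_{\theta^\circ}}$ lies in $[\ell/2,2\ell]$. Let $u$ be the direction that Lemma~\ref{lem:direction} gives at $\theta^\circ$, so $|u|\le\psi(2\ell)\le1$. By \eqref{eq:signal},
\[
\iprod{\nabla L(\theta^\circ),u}\ge\rho^2-\tfrac1{10}\rho^{1/3}(2\rho)^{5/3}\ge\tfrac12\rho^2\ge\tfrac18\ell^2 .
\]
Every iterate of the block is within $\kappa^p$ of $\theta$. By Lemma~\ref{lem:snap}(ii), every step of the block has $\iprod{g_t,u}\ge\ell^2/8-C\kappa^{1/8}\ge\ell^2/16$. Summing over the steps,
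\begin{equation}\label{eq:move}
\frac{\Lambda}{\Delta}\ \ge\ \frac{\ell^2}{16\,\psi(2\ell)}\ \ge\ \frac{L(\theta)}{8}\ \ge\ \frac\eps8 .
\end{equation}

\paragraph{Maintaining (B).}
By the choice of $\kappa$ and \eqref{eq:move}, the error term in Lemma~\ref{lem:descent} is at most $\Lambda^2/(2\Delta)$. Hence
\begin{equation}\label{eq:drop}
L(\theta)-L(\theta^+)\ \ge\ \frac{\Lambda^2}{2\Delta}\ \ge\ \frac{\Delta\,L(\theta)^2}{128}.
\end{equation}

\paragraph{Maintaining (A).}
We have $L(\theta)-L(\theta^+)\le\ell(\ell-\ell^+)$, and $\ell^+\ge\ell-C\kappa^p\ge\ell/2$. Combining the first inequalities of \eqref{eq:move} and \eqref{eq:drop},
\[
\Lambda\ \le\ 32\,\psi(2\ell)\,\frac{\ell-\ell^+}{\ell}\ \le\ 32\int_{\ell^+}^{\ell}\psi(4v)\,\frac{dv}{v}.
\]
The intervals $[\ell^+,\ell]$ of different blocks do not overlap, and they lie in $(0,\rho_0/4]$. So the displacements of all blocks so far add up to at most $32/100$.

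Finally, \eqref{eq:drop} gives $1/L(\theta^+)\ge1/L(\theta)+\Delta/128$. Thus $L(\theta)>\OPT^{3/5}+\eps$ fails after at most $128/(\Delta\eps)+1$ blocks, which is at most $129/(\eta\eps)$ steps. \qed

\section{Initialization}\label{sec:init}

We now replace the hypothesis $L(\theta_0)\le\delta$ by one that does not involve the labels. Let $\zeta\in(0,1]$. Say that gradient descent \emph{learns the teacher from $\theta_0$ in time $T$ with tolerance $\zeta$} if the following holds for all $\eta\le\zeta$. Every sequence $\theta_{t+1}=\theta_t-\eta g_t$ with $|g_t-\nabla F(\theta_t)|\le\zeta$ reaches $F\le\delta/4$ within $T/\eta$ steps, without leaving the ball of radius $R$. Here $\delta$ is the threshold of Theorem~\ref{thm:relu} or Theorem~\ref{thm:analytic}. Neither $T$ nor $\zeta$ depends on $\eps$ or $\OPT$.

\begin{corollary}[From realizable to agnostic]\label{cor:transfer}
In the setting of either theorem, suppose that gradient descent learns the teacher from $\theta_0$ in time $T$ with tolerance $\zeta$. Let $\eta\le\zeta$ also satisfy the bound in that theorem.
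\begin{enumerate}
\item[(i)] If $\OPT\le c\,\zeta^2$, then gradient descent on $L$ from $\theta_0$ attains the error stated in the theorem within $(T+C/\eps)/\eta$ steps.
\item[(ii)] Otherwise $L(\theta_0)\le C\zeta^{-2}\,\OPT$.
\end{enumerate}
For an analytic architecture, the hypothesis holds with $\zeta=c\,e^{-CT}$ whenever gradient flow on $F$ from $\theta_0$ reaches $F\le\delta/8$ by time $T-1$ while staying in the ball of radius $R-1$.
\end{corollary}

\begin{proof}
In the ball we have $|\nabla L-\nabla F|\le C\sqrt{\OPT}$. This follows from \eqref{eq:lip}, or from its analogue in Appendix~\ref{app:analytic}. So in case (i), gradient descent on $L$ is one of the sequences in the definition. It reaches a point with $L\le2F+2\OPT\le\delta$, and the theorem applies from there. In case (ii), $L(\theta_0)\le2F(\theta_0)+2\OPT\le C+2\OPT\le C\zeta^{-2}\OPT$.

For an analytic architecture, $\nabla F$ is bounded and $C$-Lipschitz on the ball (Appendix~\ref{app:analytic}). By Gr\"onwall's inequality, every sequence in the definition stays within $Ce^{CT}(\eta+\zeta)$ of the flow until the flow reaches $F\le\delta/8$. This proves the last statement.
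\end{proof}

The corollary applies to each $\theta_0$ separately. If a random initializer satisfies its hypothesis with some probability, then the agnostic guarantee holds with at least that probability.

\section{Analysis of Gradient Descent with Finite Samples}\label{sec:samples}

\begin{corollary}
Suppose $\E y^4\le B$, let $\eta=\eps^C$, and let $g_t$ be the average backpropagated gradient over a fresh batch of $\mathrm{poly}(d,B,1/\eps,1/\gamma)$ samples. Then Theorems~\ref{thm:relu} and~\ref{thm:analytic} hold with probability at least $1-\gamma$.
\end{corollary}

\begin{proof}
Both proofs allow gradient errors of size $\eps^C$, use $\mathrm{poly}(1/\eps)$ steps, and keep the iterates in the ball of radius $R+2$. In this ball the gradient of one sample has mean $\nabla L(\theta)$ and norm at most $C|x|^C(1+|y|)$. Its second moment is therefore $\mathrm{poly}(d,B)$. Apply Chebyshev's inequality to each batch, conditionally on the past, and take a union bound over the steps.
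\end{proof}

\section{Lower Bounds (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

In both constructions the labels depend on a parameter $\mu$, and asymptotic notation refers to $\mu\to0$. We compare with $\OPT=L(\theta^*)$. The bounds only become stronger if another network has a smaller loss.

\subsection{A tent that must slide in order to shrink}

Fix an integer $K\ge2$ with $3K/(5K-2)<\beta$. A chain of $K$ neurons that share the parameter $\theta$ computes $\sigma(\theta)^K$. So there is an architecture, with all other weights frozen, that computes
\[
f_\theta(x)=\sigma\big(\theta^K-|x_1-\theta|\big)\qquad\text{for }\theta\ge0 .
\]
The teacher $\theta^*=0$ computes the zero function. With $\varphi$ the standard normal density,
\[
F(\theta)=\tfrac12\theta^{3K}\int_{-1}^1(1-|v|)^2\varphi(\theta+\theta^Kv)\,dv,\qquad F'(\theta)=(1+O(\theta))\,K\varphi(0)\,\theta^{3K-1}.
\]
On a small interval $(0,c]$ we thus have $0<F'(\theta)\le\frac12\min(K\theta^{3K-1},\theta)$. Hence noise-free gradient descent with $\eta\le1$ converges to $0$.

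Now fix $\theta_0\in(0,c]$, let $\mu\le\theta_0/3$ be small, and put
\[
h=\mu^K,\qquad \nu=10Kh^2/\mu,\qquad y=\nu\cdot\one\big[\mu+\tfrac h3\le x_1\le\mu+\tfrac{2h}3\big].
\]
Then $\OPT\le\nu^2h=O(\mu^{5K-2})$. We have $\nabla L(\theta)=F'(\theta)-\E[y\,\partial_\theta f_\theta]$, where almost everywhere
\[
\partial_\theta f_\theta=\big(K\theta^{K-1}+\mathrm{sign}(x_1-\theta)\big)\,\one\big[|x_1-\theta|<\theta^K\big].
\]
Three observations control the iterates.
\begin{itemize}
\item If $2\mu\le\theta\le c$, the supports of $y$ and $f_\theta$ are disjoint. The step moves to the left, by at most $\theta/2$.
\item If $0<\theta\le2\mu$, the step has length $O(h^3/\mu)\le h/6$.
\item If $|\theta-\mu|\le h/6$, then $\theta^K=(1+o(1))h$, so $\partial_\theta f_\theta\ge1$ on the support of $y$. Hence $\nabla L(\theta)\le Kh^3/\mu-\nu h/9<0$, and the step moves to the right.
\end{itemize}
So all iterates lie in $[\mu-h/6,\theta_0]$. There $F=\Omega(\mu^{3K})$, while $\OPT=o(\mu^{3K})$. It follows that $L\ge(\sqrt F-\sqrt{\OPT})^2=\Omega(\mu^{3K})$, which exceeds $\OPT^\beta$ for small $\mu$. This proves part (a). \qed

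\subsection{Two hidden layers with all weights trainable}

Here the network fits two narrow ridges of noise. This pins some first-layer neurons in place, although the second layer needs them to move.

Fix $d\ge2$ with $\frac{2(d+2)}{3(d+1)}<\beta$, and write $\tx=(x_1,x')$. The architecture is $f_\theta=P+a_0\,\sigma(Q)$, where
\[
P(x)=c^\top x+\sum_{i=1}^{d+5}a_i\,\sigma(w_i^\top x),\qquad Q(x)=\bar c^\top x+\sum_{i=1}^{d+5}\bar a_i\,\sigma(w_i^\top x).
\]
The teacher computes $\sigma(Q^*)$, where $Q^*=|x_1|-|x'|_1$. Let $h=\lambda\mu^{(d+1)/2}$ for a large constant $\lambda$ chosen below, so $h=o(\mu)$. Let $\mathrm{tent}(z)=\sigma(z+h)-2\sigma(z)+\sigma(z-h)$. The labels are
\[
y=\sigma(Q^*)+\mathrm{tent}(x_1-\mu)+\mathrm{tent}(x_1+\mu),\qquad\text{so }\ \OPT=\Theta(h^3).
\]
Let $\theta^\circ$ be the network with $a_0=1$, with $P$ equal to the sum of the two tents, and with $Q$ equal to
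\[
Q^\circ=-x_1+\sigma(x_1+\mu)+\sigma(x_1-\mu)-|x'|_1=\max(|x_1|,\mu)-|x'|_1 .
\]
It uses three neurons for each tent and one neuron $\sigma(x_l)$ for each $l\ge2$. Its norm is bounded in terms of $d$, and we take $R>2|\theta^\circ|$. We have $f_{\theta^\circ}-y=\sigma\big(\mu-\max(|x_1|,|x'|_1)\big)$, which is supported in $[-\mu,\mu]^d$. Therefore
\[
L^\circ\coloneqq L(\theta^\circ)=\Theta(\mu^{d+2}),\qquad \E|f_{\theta^\circ}-y|=\Theta(\mu^{d+1}),\qquad \OPT=o(L^\circ),\qquad \sqrt{L^\circ}=o(h).
\]

Assign to each first-layer neuron its \emph{nominal} affine function, namely $x_1-\mu$, $x_1+\mu$ or $x_l$. Let $U$ be the closed set of parameters with $|\theta|\le R$ in which each $w_i^\top x$ is a nonnegative multiple of its nominal function plus a perturbation. The perturbation is an affine function of the other coordinates with coefficients at most $Kh$ in absolute value. Here $K\ge2$ depends only on $d$. It is chosen so that an affine function of $x'$ with a coefficient of size $K$ exceeds $2$ in absolute value on at least half of $[1,2]^{d-1}$.

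Call a neuron \emph{extreme} if $w_i=0$ or one of these coefficients equals $\pm Kh$. No neuron of $\theta^\circ$ is extreme. A continuous path in the ball of radius $R$ can leave $U$ only through a point with an extreme neuron.

\begin{lemma}\label{lem:trap}
If $\lambda$ is large and $\mu$ is small, every $\theta\in U$ has $L(\theta)\ge L^\circ/2$, and every $\theta\in U$ with an extreme neuron has $L(\theta)\ge L^\circ+ch^3$.
\end{lemma}

\begin{proof}
We may assume $L(\theta)\le2L^\circ$, so that $\norm{r_\theta}=o(h)$. Absorb $|a_0|$ into $Q$, so that $f_\theta=P\pm\sigma(Q)$. The constants in this proof do not depend on $\lambda$.

\emph{Step 1: away from the first-layer hyperplanes.} In each orthant, consider the box where $|x_1|\in[\frac12,2d]$ and $|x_l|\in[1,2]$ for $l\ge2$. On it $P$, $Q$ and $Q^*$ are affine with bounded coefficients, and $Q^*$ changes sign. The identity $P\pm\sigma(Q)=\sigma(Q^*)$ on the box would force the plus sign and $(P,Q)\in\{(0,Q^*),(Q^*,-Q^*)\}$. By compactness, the sign is plus and $(P,Q)$ is $o(1)$-close to one of these pairs. So on two fixed balls on opposite sides of $\{Q^*=0\}$, the function $f_\theta$ equals $P$ on one and $P+Q$ on the other. Since $\norm{r_\theta}=o(h)$, the closeness improves to $o(h)$.

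The function $Q$ is Lipschitz, and $Q^*$ does not vanish identically on the common face of two adjacent orthants. So the same alternative holds in all orthants. In the second alternative, replace $(P,Q)$ by $(P+Q,-Q)$, which changes neither $f_\theta$ nor the first layer. Now the affine pieces of $P$ and of $Q-Q^*$ on all the boxes have coefficients $o(h)$.

\emph{Step 2: near the origin.} Deleting the perturbations of the neurons changes $P$ and $Q$ by $O(h)$ on the cube $[-2d,2d]^d$. After this deletion, $P$ and $Q-Q^\circ$ have kinks only at $x_1=\pm\mu$ and $x_l=0$, and they are $O(h)$ on the boxes. So they are $O(h)$ on the part of the cube where $|x_1|\ge\mu$. They are affine in $x_1$ on $[-\mu,\mu]$, so they are $O(h)$ on the whole cube. Thus the original functions also satisfy $P=O(h)$ and $Q=Q^\circ+O(h)$ on the cube, and $f_\theta=f_{\theta^\circ}+O(h)$ there. Hence
\begin{equation}\label{eq:inner}
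\tfrac12\,\E\big[(f_\theta-y)^2\,\one[\tx\in[-\mu,\mu]^d]\big]\ \ge\ L^\circ-Ch\,\mu^{d+1}\ \ge\ L^\circ/2 .
\end{equation}

\emph{Step 3: an extreme neuron loses a tent.} Take two boxes that differ only in the sign of $x_l$, where $l\ge2$. The affine pieces of $Q$ on them differ by a multiple of $w_i^\top x$, where $i$ is the neuron with nominal function $x_l$. By Step 1 this difference is $\pm2x_l$ up to coefficients $o(h)$. So that neuron is not extreme.

Suppose that a neuron with nominal function $x_1-\mu$ is extreme; the case $x_1+\mu$ is the same. Consider the region where $|x_1-\mu|\le2h$ and $x'\in[1,2]^{d-1}$. There $Q<0$ by Step 2, so $f_\theta=P$, and $y=\mathrm{tent}(x_1-\mu)$. By the choice of $K$, for at least half of these $x'$ the extreme neuron has no kink in $|x_1-\mu|\le2h$. Then $P(\cdot,x')$ has at most two kinks in that range. It is therefore affine on one of the three disjoint open intervals of length $h$ centered at the kinks of the tent. On that interval its squared distance from the tent is at least $ch^3$.

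This region is disjoint from $[-\mu,\mu]^d$. Together with \eqref{eq:inner}, we get $L(\theta)\ge L^\circ-Ch\mu^{d+1}+ch^3$. Since $h\mu^{d+1}=h^3/\lambda^2$, the lemma follows for large $\lambda$.
\end{proof}

Start from any $\theta_0$ in the interior of $U$ with $|\theta_0|<R/2$ and $L(\theta_0)<L^\circ+ch^3/2$, where $c$ is the constant of Lemma~\ref{lem:trap}. These points form an open neighborhood of $\theta^\circ$. Fix $T$. By Lemma~\ref{lem:descent} with $\kappa$ small, if $\eta$ is small enough then $L(\theta[\tau])<L^\circ+ch^3$ for all $\tau\le T$, as long as the path stays in the ball of radius $R$. By Lemma~\ref{lem:trap} the path stays in $U$ during this time. Its loss is therefore at least $L^\circ/2=\Omega\big(\OPT^{2(d+2)/(3(d+1))}\big)$, which exceeds $\OPT^\beta$ for small $\mu$. This proves part (b). \qed

\section{Conclusion}

Below a dimension-free loss threshold, the cost of adversarial labels for gradient descent is governed by the activation. It is a factor $1+o(1)$ for analytic networks, and it is the exponent $3/5$ for ReLU networks. Two questions remain open. For ReLU architectures whose weights are all trainable and unshared, we have only shown that the best exponent lies between $3/5$ and $2/3$. It would also be useful to have explicit thresholds for specific families of deep teachers.

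\begin{thebibliography}{DDKL20}
\small
\bibitem[AMA05]{AMA05} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem[ATV23]{ATV23} P. Awasthi, A. Tang and A. Vijayaraghavan. Agnostic learning of general ReLU activation using gradient descent. \emph{ICLR}, 2023.
\bibitem[BCR98]{BCR98} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[BDL09]{BDL09} J. Bolte, A. Daniilidis and A. Lewis. Tame functions are semismooth. \emph{Math. Program.}, 117, 2009.
\bibitem[BDLS07]{BDLS07} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18, 2007.
\bibitem[BM88]{BM88} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67, 1988.
\bibitem[BP21]{BP21} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188, 2021.
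\bibitem[CS26]{CS26} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. Preprint, 2026.
\bibitem[DDKL20]{DDKL20} D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem[DKM26]{DKM26} I. Diakonikolas, D. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem[DKTZ22]{DKTZ22} I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. \emph{COLT}, 2022.
\bibitem[FCG20]{FCG20} S. Frei, Y. Cao and Q. Gu. Agnostic learning of a single neuron with gradient descent. \emph{NeurIPS}, 2020.
\bibitem[FCG21]{FCG21} S. Frei, Y. Cao and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. \emph{ICML}, 2021.
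\bibitem[GV25]{GV25} A. Guo and A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. \emph{COLT}, 2025.
\bibitem[HNS95]{HNS95} M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.}, 72, 1995.
\bibitem[JR21]{JR21} A. Jentzen and A. Riekert. On the existence of global minima and convergence analyses for gradient descent methods in the training of deep neural networks. arXiv:2112.09684, 2021.
\bibitem[Kur98]{Kur98} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48, 1998.
\bibitem[LS25]{LS25} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
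\bibitem[Pla54]{Pla54} R. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41, 1954.
\bibitem[Spe99]{Spe99} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508, 1999.
\bibitem[SS18]{SS18} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
\bibitem[vdD98]{vdD98} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[VYS21]{VYS21} G. Vardi, G. Yehudai and O. Shamir. Learning a single neuron with bias using gradient descent. \emph{NeurIPS}, 2021.
\bibitem[Wat09]{Wat09} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem[ZG24]{ZG24} M. Zhou and R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
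\bibitem[ZGJ21]{ZGJ21} M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. \emph{COLT}, 2021.
\bibitem[Zhe26]{Zhe26} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
\bibitem[ZSJ$^+$17]{ZSJ17} K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017.
\end{thebibliography}

\appendix

\section{Proofs for Analytic Activations}\label{app:analytic}

Here $J_\theta$ is the ordinary derivative of $\theta\mapsto f_\theta$. We use three facts about isotropic log-concave distributions~\cite{LV07}. Their marginals are isotropic and log-concave. In $\R^n$, each of their moments is bounded in terms of $n$ and its order. In $\R^n$, their density is at least some $c_n>0$ on the ball $\mathcal B$ of radius $1/9$.

The first two derivatives of $f_\theta$ in a unit direction $(\dot\omega,\dot W)$ are bounded by a polynomial in $|W\tx|$ and $|\dot W\tx|$. So on $|\theta|\le R+2$ they are bounded in $L^2$, independently of $d$. Hence \eqref{eq:lip} holds, and $\nabla F$ is bounded and $C$-Lipschitz there. The same is true of $\nabla L$ when $\OPT\le1$.

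We also use Hironaka's resolution of singularities in the following local form.

\begin{fact}[{\cite[Section 4]{BM88}, \cite[Chapter 2]{Wat09}}]\label{fact:hironaka}
Let $G\ge0$ be real analytic on $\R^n$ and not identically zero. Every compact subset of $\R^n$ is covered by finitely many sets $\pi([-1,1]^n)$, where $\pi$ is analytic near the cube and $G(\pi(\lambda))$ is a monomial $\lambda^{2k}=\prod_i\lambda_i^{2k_i}$ times a positive analytic function.
\end{fact}

\begin{lemma}[The residual is almost tangent]\label{lem:analytic}
There is $\gamma\in(0,1]$ such that every $\theta$ with $|\theta|\le R+1$ and $\norm{r_\theta}\le c$ has a direction $u$ with
\[
|u|\le C\norm{r_\theta}^{\gamma},\qquad \norm{J_\theta u-r_\theta}\le C\norm{r_\theta}^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Let $d=2N$ and $G(\theta)=\int_{\mathcal B}r_\theta(x)^2\,d\tx$. This function is analytic, does not depend on the marginal, and satisfies $\norm{r_\theta}^2\ge c\,G(\theta)$. If $G\equiv0$, then $r_\theta\equiv0$ by analyticity and we take $u=0$. Otherwise apply Fact~\ref{fact:hironaka} to the ball $|\theta|\le R+1$, and fix one of the maps $\pi$.

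If $l<k_i$, then $\partial_{\lambda_i}^l\,r_{\pi(\lambda)}(x)$ vanishes for all $x$ when $\lambda_i=0$. To see this, suppose it fails for some values of the other coordinates, and take the least such $l$. That derivative is a nonzero analytic function of $\tx$, so it is nonzero in $L^2(\mathcal B)$. Then $G(\pi(\lambda))$ vanishes to order exactly $2l<2k_i$ in $\lambda_i$, a contradiction.

Taylor's formula with integral remainder, applied in each variable in turn, now gives
\begin{equation}\label{eq:factor}
r_{\pi(\lambda)}(x)=\lambda^k\,e(\lambda,x).
\end{equation}
Here $e(\lambda,x)$ is an integral of $\partial_\lambda^k\,r_{\pi(\cdot)}(x)$, evaluated at $(v_1\lambda_1,\dots,v_n\lambda_n)$, against a fixed finite measure on $v\in[0,1]^n$. By the growth condition on $\Phi$, both $e$ and $\nabla_\lambda e$ are at most $C|x|^C$ on the cube. So they are bounded in $L^2$, uniformly over the marginals.

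Let $\theta=\pi(\lambda)$. We have $|\lambda^k|\le C\sqrt{G(\theta)}\le C\norm{r_\theta}$, so $k\ne0$ when $\norm{r_\theta}$ is small. Among the indices with $k_i>0$, choose $i$ to minimize $|\lambda_i|$. Then $|\lambda_i|\le C\norm{r_\theta}^{1/|k|_1}$. Put $u=(\lambda_i/k_i)\,\partial_{\lambda_i}\pi(\lambda)$. Differentiating \eqref{eq:factor} gives
\[
J_\theta u=r_\theta+\frac{\lambda_i}{k_i}\,\lambda^k\,\partial_{\lambda_i}e(\lambda,\cdot).
\]
Both bounds follow, with $1/\gamma$ the largest value of $|k|_1$ among the finitely many maps $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
We allow gradient errors of size $c\eps$. Write $\mathcal E=L-\OPT$ for the excess loss. Stop at the first iterate with
\[
\mathcal E\le\max\big(\eps,\ C_2L^{1+\gamma/2}\big),
\]
where $C_2$ is a large constant. Until then we maintain the invariants (A) and (B) of Section~\ref{sec:main}.

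Before stopping we have $\OPT\le L$, so $\norm{r_\theta}\le2\sqrt{2L}$. Take $u$ from Lemma~\ref{lem:analytic}. The identity $\iprod{r_\theta,r_\theta-\xi}=\mathcal E+F$ gives
\[
\iprod{\nabla L,u}=\iprod{J_\theta u,r_\theta-\xi}\ \ge\ \mathcal E-CL^{1+\gamma/2}\ \ge\ \mathcal E/2 .
\]
Also $|u|\le CL^{\gamma/2}\le C\mathcal E^{\gamma'}$, where $\gamma'=\gamma/(2+\gamma)$. Hence
\[
|\nabla L|\ \ge\ c\,\mathcal E^{1-\gamma'}\ \ge\ c\,\mathcal E .
\]
In particular, the gradient error is at most $|\nabla L|/4$. Since $\nabla L$ is $C$-Lipschitz and $\eta$ is small, $\mathcal E_t-\mathcal E_{t+1}\ge\frac\eta2|\nabla L(\theta_t)|^2$, which maintains (B). If we do not stop at time $t+1$, then by concavity
\[
|\theta_{t+1}-\theta_t|\le2\eta|\nabla L(\theta_t)|\le C\,\frac{\mathcal E_t-\mathcal E_{t+1}}{\mathcal E_t^{1-\gamma'}}\le C\big(\mathcal E_t^{\gamma'}-\mathcal E_{t+1}^{\gamma'}\big).
\]
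These bounds add up to at most $C\delta^{\gamma'}\le\frac12$, which maintains (A). The last step has length at most $C\eta\le\frac12$.

Since $\mathcal E_{t+1}\le\mathcal E_t-c\eta\,\mathcal E_t^2$, we stop within $C/(\eta\eps)$ steps. At that time either $L\le\OPT+\eps$, or $\mathcal E\le C_2L^{1+\gamma/2}\le L/2$. In the second case $L\le2\OPT$, so $\mathcal E\le C\,\OPT^{1+\gamma/2}\le\OPT^{1+\gamma/4}$ because $\OPT\le\delta$. The theorem follows with $\alpha=\gamma/4$.
\end{proof}

\section{Uniformity over the Hypothesis Set}\label{app:uniform}

As in Section~\ref{sec:prelims}, describe a teacher by parameters whose input vectors lie in $\R^N$. The teachers of norm at most $R$ then form a ball whose dimension does not depend on $d$.

\begin{proposition}
For each architecture and each $R$, this ball has a closed subset $\mathcal S$ of measure zero with the following property. For every compact subset $H$ of the ball that is disjoint from $\mathcal S$, the constants in Theorem~\ref{thm:relu} or Theorem~\ref{thm:analytic} can be chosen uniformly over $\theta^*\in H$. Hence $\OPT$ may be taken to be the minimum loss over $H$ and its images under rotations of $\R^d$ that fix the frozen input vectors.
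\end{proposition}

\begin{proof}
\emph{ReLU architectures.} The proof of Theorem~\ref{thm:relu} depends on $\theta^*$ only through $\rho_0$. By Lemma~\ref{lem:definable}, the curve in \eqref{eq:worst} can be chosen definably in $(\theta^*,\rho)$. All requirements on $\rho_0$ in the proof of Lemma~\ref{lem:direction} are first-order conditions, once the integral is expressed by \eqref{eq:length}. So half the supremum of the admissible values $\rho_0\le1$ is a positive definable function of $\theta^*$. It is continuous outside a closed set $\mathcal S$ of measure zero, and hence bounded below on $H$.

\emph{Analytic architectures.} Only Lemma~\ref{lem:analytic} depends on $\theta^*$. Apply Fact~\ref{fact:hironaka} to $G$ as a function of $(\theta,\theta^*)$. The factorization \eqref{eq:factor} holds as before. Let $\pi^*$ be the $\theta^*$-component of $\pi$. For each map $\pi$ and each set $I$ of coordinates, restrict $\pi^*$ to $\{\lambda_I=0\}$, and take its values at critical points in the cube. Let $\mathcal S$ consist of all these values that lie in the ball. It is compact, and it has measure zero by Sard's theorem.

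Let $\bar\lambda$ satisfy $\pi^*(\bar\lambda)\in H$ and $\bar\lambda^k=0$, and let $I=\{i:k_i>0,\ \bar\lambda_i=0\}$. Then $(\pi^*,\lambda_I)$ is a submersion at $\bar\lambda$. So near $\bar\lambda$ there are smooth vector fields $X_i$, for $i\in I$, with $X_i\pi^*=0$ and $X_i\lambda_l=\one[i=l]$ for $l\in I$. Choose $i\in I$ to minimize $|\lambda_i|$, and put $u=(\lambda_i/k_i)X_i\pi$. This direction has no $\theta^*$-component. By \eqref{eq:factor}, $|u|\le C|\lambda_i|$ and $\norm{J_\theta u-r_\theta}\le C|\lambda_i||\lambda^k|$. Moreover $|\lambda_i|\le C|\lambda^k|^{1/|k|_1}$ near $\bar\lambda$. These are the bounds of Lemma~\ref{lem:analytic}.

The points $\bar\lambda$ form a compact set, so finitely many such neighborhoods cover it. They also contain every $\lambda$ with $\pi^*(\lambda)\in H$ and $|\lambda^k|$ small enough. Hence the constants are uniform over $H$.
\end{proof}

\end{document}
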